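# A Short Convergence Proof for the Monteiro–Wright Potential Reduction Method for Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Monteiro and Wright that their potential reduction method for linearly constrained convex programming converges globally, with any prescribed q-order in $(1,2)$ for the duality gap. The algorithm, the range $q\in(n,n+1/4)$ of the potential parameter, and the hypotheses are unchanged. The hypotheses are convexity, a locally Lipschitz Hessian, strict feasibility, strict complementarity, and a bound on a Taylor remainder of the gradient. We show that they imply a linear error bound. This bound yields one lemma on step lengths, which gives global convergence, finiteness of the outer loop, and the exact order of convergence.

## 1 Introduction

Monteiro and Wright [4, Theorem 5.4] established global and superlinear convergence of a potential reduction method for convex programs whose solutions need not be unique. They took global convergence from Monteiro [3] and bounded the search direction by adapting an argument of Ye and Anstreicher [10]. A version for linear complementarity problems appears in [5]. Superlinear convergence of other interior point methods for nonlinear problems, under other hypotheses, is studied by Wright and Ralph [9], Monteiro and Zhou [6], and Ralph and Wright [7]. The closest work in method is that of Tseng [8], who bases the analysis of nonisolated solutions on local error bounds. We know of no other proof of the theorem of [4] under its original hypotheses.

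The problem is

$$\min_x\ f(x),\qquad Ax=b,\qquad x\ge0, \tag{1}$$

with $A\in\mathbb R^{m\times n}$. After deleting redundant equations, we may assume that $A$ has full row rank. A triple $(x,y,s)$ is *feasible* if

$$s=\nabla f(x)-A^Ty,\qquad Ax=b,\qquad x\ge0,\qquad s\ge0. \tag{2}$$

A feasible triple is *strictly feasible* if $x,s>0$, and is a *solution* if $x^Ts=0$. The method takes primal-dual affine scaling steps, with an Armijo search on the Tanabe–Todd–Ye potential

$$\phi=q\log x^Ts-\sum_{i=1}^n\log x_is_i. \tag{3}$$

Our proof simplifies that of [4] in three ways.

- We show that the distance from $x$ to the solution set is $O(x^Ts)$. The search direction is then bounded by comparing the Newton point with a nearby complementary pair. This replaces the range-space lemmas, the auxiliary quadratic program, and the blockwise estimates in [4, Section 3].
- The resulting bound holds on a whole level set of $\phi$. Global convergence therefore takes a few lines, and [3] is not needed.
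- A single interval of step lengths serves for feasibility, for the Armijo test, and for staying in the neighborhood. No separate local algorithm has to be analyzed.

The first change also avoids a delicate point. The constant in [4, (46)] belongs to a linear system whose matrix contains $\nabla^2f(x)$. Its independence of $x$ is clear for quadratic $f$, but is not argued there in general.

Section 2 states the assumptions and proves the error bound. Section 3 bounds the search direction, and Section 4 proves the lemma on step lengths. The algorithm and the main result, Theorem 5.3, are in Section 5. No result of [4] is assumed. Beyond elementary analysis and the KKT conditions, we use only Hoffman's bound [1]: if $U=\{u\mid Eu=c,\ u\ge0\}$ is nonempty, there is a constant $M$ such that $\operatorname{dist}(x,U)\le M\|Ex-c\|$ for all $x\ge0$.

Norms are Euclidean, and $H=\nabla^2f$. The feasible set of (1) is $\mathcal X$, its solution set is $\mathcal X_0$, and $P$ is the projection onto $\mathcal X_0$. At a feasible triple we write

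$$g=x^Ts,\qquad w_i=x_is_i.$$

Throughout, $\nu=q-n\in(0,1/4)$.

## 2 Assumptions and an error bound

The following five assumptions are those of [4]. They are in force in every result below.

**Assumption 1.** *$f$ is convex on $\mathcal X$ and of class $C^2$ near $\mathcal X$.*

**Assumption 2.** *$H$ is Lipschitz continuous near each point of $\mathcal X$.*

**Assumption 3.** *A strictly feasible starting point $(x^0,y^0,s^0)$ is given.*

**Assumption 4.** *Some solution $(x^*,y^*,s^*)$ has $x_B^*>0$ and $s_N^*>0$, where $(B,N)$ is a partition of $\{1,\dots,n\}$.*

**Assumption 5.** *For some $L>0$, every feasible triple with $g\le1$ satisfies*

$$\|\nabla f(P(x))-\nabla f(x)-H(x)(P(x)-x)\|\le Lg^2. \tag{4}$$

We first record some standard consequences (compare [4, Lemmas 2.2, 2.4 and 3.2]). Being locally Lipschitz, $H$ is Lipschitz on compact subsets of $\mathcal X$. For $x\in\mathcal X$, the matrix $H(x)$ is positive semidefinite on $\ker A$. This follows from convexity when $x>0$, and from continuity otherwise.

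Since $\nabla f$ is monotone, any two feasible triples satisfy $(x-x')^T(s-s')\ge0$, that is,

$$x^Ts'+s^Tx'\le g+g'. \tag{5}$$

Fix any $\bar g\ge1$. Taking $(x',s')=(x^0,s^0)$ shows that the feasible triples with $g\le\bar g$ form a compact set. In particular, $\mathcal X_0$ is compact, and $x-P(x)\to0$ as $g\to0$. All $O(\cdot)$ estimates in this section are uniform on this compact set. Taking $(x',s')=(x^*,s^*)$ gives

$$x_N=O(g),\qquad s_B=O(g). \tag{6}$$

Thus every solution has $x_N=0$ and $s_B=0$. Let $T=\{z\mid Az=0,\ z_N=0\}$. Then

$$z^T\nabla f(x)=z^Ts=O(g\|z\|),\qquad z\in T, \tag{7}$$

and this quantity vanishes at solutions.

The next three lemmas identify $\mathcal X_0$ in terms of the directions in $T$ along which $f$ has no curvature.

**Lemma 2.1.** *The set $W=\{z\in T\mid z^TH(a)z=0\}$ is a subspace that does not depend on $a\in\mathcal X_0$. Moreover, $\mathcal X_0\subseteq x^*+W$ and*

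$$z^TH(a)d=0\qquad\text{for } z\in W,\ d\in\ker A,\ a\in\mathcal X_0. \tag{8}$$

*Proof.* For fixed $a$, the subspace property and (8) follow from semidefiniteness on $\ker A$.

Let $a,a'\in\mathcal X_0$, $z\in T$, and $a_\theta=\theta a+(1-\theta)a'$ with $\theta\in(0,1]$. If $a_B>0$, then $a+tz\in\mathcal X$ for small $t$, and convexity gives

$$f(a_\theta+\theta tz)-f(a_\theta)\le\theta\,[f(a+tz)-f(a)].$$

The first-order terms vanish by (7), so $\theta\,z^TH(a_\theta)z\le z^TH(a)z$. By continuity this holds for every $a\in\mathcal X_0$, since $a$ can be approached along the segment from $x^*$. Hence $z^TH(a)z=0$ implies $z^TH(a_\theta)z=0$, and letting $\theta\to0$ gives $z^TH(a')z=0$.

Finally, $f$ is constant on the segment from $x^*$ to $a$, so $a-x^*\in W$. ∎

Assumption 5 is used only in the next lemma, where it is integrated along the segment from $x$ to $P(x)$.

**Lemma 2.2.** *If a feasible triple has $g\le1/3$ and $\min_is_i>9Lg^2$, then $|z^Ts|\le9Lg^2\|z\|$ for all $z\in W$.*

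*Proof.* Let $(\bar x,\bar y,\bar s)$ be a solution with $\bar x=P(x)$. For $t\in(0,1]$, put

$$(x_t,y_t)=(1-t)(\bar x,\bar y)+t(x,y),\qquad G(t)=\frac{\nabla f(x_t)-\nabla f(\bar x)}{t}.$$

Since $P(x_t)=\bar x$, the left side of (4) at $x_t$ equals $t^2\|G'(t)\|$. The corresponding slack is

$$s_t=\nabla f(x_t)-A^Ty_t=(1-t)\bar s+t\,[s+G(t)-G(1)].$$

Whenever $\|G(t)-G(1)\|\le\min_is_i$, we have $0\le s_t\le\bar s+2ts$. The triple $(x_t,y_t,s_t)$ is then feasible, and by (5)

$$x_t^Ts_t\le t\,x^T\bar s+2t\,x_t^Ts\le3tg\le1.$$

For such $t$, (4) gives $\|G'(t)\|\le9Lg^2<\min_is_i$. Consequently, as $t$ decreases from $1$ to $0$, the quantity $\|G(t)-G(1)\|$ can never reach $\min_is_i$, and it stays at most $9Lg^2$.

For $z\in W$, (7) gives $z^TG(1)=z^Ts$, while (8) gives $\lim_{t\to0}z^TG(t)=z^TH(\bar x)(x-\bar x)=0$. ∎

We apply this lemma on weighted central paths. Describing the limit of such a path as a weighted analytic center is a classical idea; see McLinden [2].

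**Lemma 2.3.** $\mathcal X_0=\{u\in x^*+W\mid u\ge0\}$.

*Proof.* Given a vector $\omega>0$ and a scalar $t>0$, minimize $f(x)-t\sum_i\omega_i\log x_i$ over the positive points of $\mathcal X$. A minimizer exists, because $f(x)\ge f(x^0)+(s^0)^T(x-x^0)$ on $\mathcal X$ and $s^0>0$. It gives a feasible triple with $x_is_i=t\omega_i$ for all $i$.

Let $t\to0$. Then $g=O(t)$ and $x$ stays bounded, so $\min_is_i\ge ct$ for some $c>0$. Hence Lemma 2.2 eventually applies, and $z^Ts/t\to0$ for $z\in W$. By (6), the components of $x_B$ stay bounded away from zero. Taking a limit point, we obtain $a(\omega)\in\mathcal X_0$ with $a(\omega)_B>0$ and

$$\sum_{i\in B}\frac{\omega_iz_i}{a_i(\omega)}=0,\qquad z\in W. \tag{9}$$

Now let $u\in x^*+W$ with $u_B>0$. Put $a=a(1,\dots,1)$, and put $a'=a(\omega)$ for a weight vector with $\omega_i=u_i/a_i$ on $B$. By Lemma 2.1, $z=u-a'$ lies in $W$. Subtracting the two instances of (9) gives

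$$0=\sum_{i\in B}\Big(\frac{u_i}{a_ia_i'}-\frac1{a_i}\Big)z_i=\sum_{i\in B}\frac{z_i^2}{a_ia_i'}.$$

So $u=a'\in\mathcal X_0$. Taking closures proves one inclusion, and Lemma 2.1 gives the other. ∎

**Theorem 2.4.** *On the feasible triples with $g\le\bar g$, we have $x-P(x)=O(g)$.*

*Proof.* Let $\bar x=P(x)$ and write

$$d=x-\bar x=d_0+z+d_1,\qquad d_0\in W,\quad z\in T\cap W^\perp,\quad d_1\in T^\perp.$$

The linear map $v\mapsto(Av,v_N)$ is injective on $T^\perp$ and sends $d_1$ to $(0,x_N)$. So $d_1=O(g)$ by (6). Lemma 2.3 and Hoffman's bound, with $E$ the orthogonal projector onto $W^\perp$, now give $\|d\|=O(\|z\|+g)$.

By Lemma 2.1 and compactness of $\mathcal X_0$, we have $z^TH(\bar x)z\ge c\|z\|^2$ with a uniform $c>0$. On the other hand, (8), Taylor's theorem and (7) give

$$z^TH(\bar x)z=z^TH(\bar x)d+O(g\|z\|)=z^T[\nabla f(x)-\nabla f(\bar x)]+O\big((g+\|d\|^2)\|z\|\big)=O\big((g+\|d\|^2)\|z\|\big).$$

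Therefore $\|d\|=O(g+\|d\|^2)$. Since $d\to0$ as $g\to0$, the claim follows for small $g$. For the remaining $g$ it holds because $d$ is bounded. ∎

## 3 Technical results

At a strictly feasible point, the affine scaling direction is defined by

$$s_i\Delta x_i+x_i\Delta s_i=-w_i\quad(1\le i\le n),\qquad A\Delta x=0,\qquad \Delta s=H(x)\Delta x-A^T\Delta y. \tag{10}$$

This system has a unique solution, since $H(x)+\operatorname{diag}(s_i/x_i)$ is positive definite on $\ker A$.

We measure centrality by $\kappa=g/\min_iw_i\ge1$. In the identity $\phi=\nu\log g+\sum_i\log(g/w_i)$, every term of the sum is nonnegative. Hence, as in the proof of [4, Theorem 5.3],

$$g^\nu\le\kappa g^\nu\le e^\phi. \tag{11}$$

Let $\Omega$ be the set of strictly feasible points at which $\phi$ is at most its starting value. By (11), $g$ is bounded on $\Omega$ and $\kappa=O(g^{-\nu})$ there. Thus $\Omega$ is bounded, and Section 2 applies with a suitable $\bar g$. From now on, $O(\cdot)$ estimates are uniform on $\Omega$.

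The next proof follows the error bound approach of [8] and ends with the standard scaling argument for interior point directions.

**Lemma 3.1.** *On $\Omega$, we have $\|\Delta x\|+\|\Delta s\|=O(\kappa g)$.*

*Proof.* Let $\bar x=P(x)$. By Theorem 2.4, $\bar x=x+O(g)$, and so

$$h=\nabla f(\bar x)-\nabla f(x)-H(x)(\bar x-x)=O(g^2).$$

The vector $\nabla f(\bar x)-A^Ty$ equals $s+O(g)$, so its $B$-part is $O(g)$ by (6). This $B$-part lies in the range of the fixed linear map $v\mapsto(A^Tv)_B$, because $\bar x$ belongs to a solution, whose slack vanishes on $B$. Changing $y$ by $O(g)$, we therefore obtain

$$\hat s=\nabla f(\bar x)-A^T\hat y\qquad\text{with}\qquad \hat s_B=0,\quad \hat s=s+O(g).$$

In particular, $\bar x_i\hat s_i=0$ for all $i$. The sign of $\hat s$ plays no role.

Put $p=x+\Delta x-\bar x$ and $r=s+\Delta s-\hat s+h$. By (10), $Ap=0$ and $r=H(x)p-A^T(y+\Delta y-\hat y)$, so $p^Tr\ge0$. Also by (10),

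$$s_ip_i+x_ir_i=(x_i-\bar x_i)(s_i-\hat s_i)+x_ih_i=O(g^2).$$

Squaring, dividing by $w_i$ and summing, we get

$$\sum_iw_i\Big[\Big(\frac{p_i}{x_i}\Big)^2+\Big(\frac{r_i}{s_i}\Big)^2\Big]+2p^Tr=O\Big(\frac{g^4}{\min_jw_j}\Big).$$

Hence $p_i/x_i$ and $r_i/s_i$ are $O(g^2/\min_jw_j)=O(\kappa g)$. Since $x$ and $s$ are bounded, $p$ and $r$ are $O(\kappa g)$. Finally, $\Delta x=p+O(g)$ and $\Delta s=r+O(g)$. ∎

## 4 Analysis of a single step

A step of length $\alpha$ leads to

$$x(\alpha)=x+\alpha\Delta x,\qquad y(\alpha)=y+\alpha\Delta y,\qquad s(\alpha)=\nabla f(x(\alpha))-A^Ty(\alpha).$$

We write $g(\alpha)$, $w_i(\alpha)$, and so on, for quantities evaluated at this point. Let

$$\hat\alpha=\max\{\alpha\mid x+\alpha\Delta x\ge0,\ s+\alpha\Delta s\ge0\}.$$

By (10), $\Delta x_i/x_i+\Delta s_i/s_i=-1$ for all $i$. It follows that $\hat\alpha\le2$ and that $\phi'(0)=-\nu$.

Fix $\mu\in(0,1)$ and $\delta>0$. Call $\alpha>0$ *acceptable* if the new point is strictly feasible and passes the Armijo test $\phi(\alpha)\le\phi-\mu\nu\alpha$. Define also

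$$\lambda=\kappa g^\delta=\frac{g^{1+\delta}}{\min_iw_i}.$$

A strictly feasible point lies in the neighborhood $\mathcal N(\delta,\eta)$ of [4] exactly when $g\le1$ and $\lambda\le1/\eta$.

**Lemma 4.1.** *There is a constant $C>0$ such that the following hold at every point of $\Omega$, with $\varepsilon=C\kappa^3g$.*

*(a) $|\hat\alpha-1|\le\varepsilon$ and $\hat\alpha>1/(1+\varepsilon)$.*

*(b) Every $\alpha\in(0,1/(1+\varepsilon)]$ is acceptable and satisfies*

$$g(\alpha)\le g,\qquad \lambda(\alpha)\le\lambda,\qquad |g(\alpha)/g-(1-\alpha)|\le\varepsilon.$$

*Proof.* The implied constants below do not depend on $C$, which we take sufficiently large. By (10), Lemma 3.1 and $w_i\ge g/\kappa$,

$$(x_i+\alpha\Delta x_i)(s_i+\alpha\Delta s_i)=(1-\alpha)w_i+\alpha^2\Delta x_i\Delta s_i=w_i\,[1-\alpha+O(\alpha^2\kappa^3g)]. \tag{12}$$

At $\alpha=\hat\alpha\le2$ one of these products vanishes. So $|\hat\alpha-1|=O(\kappa^3g)$, which is at most $\varepsilon$.

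Let $0<\alpha\le1/(1+\varepsilon)$. Then $\alpha\varepsilon\le1-\alpha$, that is, $\alpha^2\kappa^3g\le(1-\alpha)\alpha/C$. All the products (12) are therefore positive for these $\alpha$, which completes (a).

Since $\Delta x=O(g^{1-\nu})$ is bounded, the segment from $x$ to $x(\alpha)$ lies in a fixed compact subset of $\mathcal X$. Taylor's theorem gives $s(\alpha)=s+\alpha\Delta s+O(\alpha^2\kappa^2g^2)$. Combining this with (12), we obtain

$$\frac{w_i(\alpha)}{w_i}=1-\alpha+O(\alpha^2\kappa^3g)=(1-\alpha)\,[1+O(\alpha/C)]. \tag{13}$$

Thus $w_i(\alpha)>0$. As $x(\alpha)>0$, the new point is strictly feasible.

The ratio $g(\alpha)/g$ is a weighted average of the ratios in (13), so it obeys the same estimates. This proves the last inequality in (b). Taking logarithms, we find that $\log g$, $\log\lambda$ and $\phi$ change by

$$c\log(1-\alpha)+O(\alpha/C)\le-\alpha\,[c-O(1/C)],$$

with $c=1$, $\delta$ and $\nu$, respectively. For large $C$ the right side is at most $-\mu c\alpha$ in all three cases, which proves the rest of (b). ∎

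## 5 Global and superlinear convergence of the potential reduction algorithm

We now state the algorithm of [4] in our notation. A subscript $k$ refers to the iterate $(x^k,y^k,s^k)$.

**Algorithm G-PDPR**

Choose $\beta>1$, $\mu\in(0,1)$, $\bar\delta\in(0,1)$, $\delta\in(0,(1-\bar\delta)/4)$ and $\gamma_0\ge\delta$.

Iteration $k$ solves (10) and forms the trial step

$$\tau_k=\max\{1/3,\ 1-\sigma_kg_k^{\bar\delta}\}\,\hat\alpha_k. \tag{14}$$

It then takes as its step length $\alpha_k$ the first acceptable member of $\tau_k,\ \tau_k/\beta,\ \tau_k/\beta^2,\dots$. The numbers $\sigma_k$ are set by the following outer loop.

**for** $\gamma=\gamma_0,\ 10\gamma_0,\ 100\gamma_0,\dots$

*Phase 1.* Iterate with arbitrary $\sigma_k$ until the first index $K$ at which

$$\eta:=\Big(\frac{2\gamma}{\delta}\,g_K^{1-4\delta}\Big)^{1/4}\le1\qquad\text{and}\qquad\lambda_K\le1/\eta. \tag{15}$$

*Phase 2.* Set $\sigma=g_K^{-(1-4\delta)}=2\gamma/(\delta\eta^4)$. Iterate with $\sigma_k=\sigma$ for as long as the current iterate passes these three tests:

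$$\text{the trial point is feasible},\qquad g(\tau)\le g_K,\qquad \min_iw_i(\tau)\ge\eta\,g(\tau)^{1+\delta}; \tag{16a}$$

$$|\hat\alpha-1|\le\tfrac12\sigma g^{1-4\delta}; \tag{16b}$$

$$g(\tau)\le\tfrac{31}{9}\sigma g^{1+\bar\delta}. \tag{16c}$$

**end for**

Conditions (15) are (100) and (99) of [4]. They imply $g_K<1$, since $\gamma\ge\delta$. Conditions (16) are (108)–(110) of [4], with the neighborhood [4, (53)] written out.

**Theorem 5.1.** *The algorithm is well defined, its iterates lie in $\Omega$, and $g_k=O(e^{-ck})$ for some $c>0$. Moreover, $\varepsilon_k\to0$.*

*Proof.* By Lemma 4.1 each line search ends, and acceptable steps stay in $\Omega$. By (11), $\varepsilon=O(g^{1-3\nu})$ on $\Omega$, so $\varepsilon$ has an upper bound $\bar\varepsilon$ there.

Lemma 4.1 shows that $\tau_k\ge1/(3(1+\bar\varepsilon))$ and that every rejected step exceeds $1/(1+\bar\varepsilon)$. Hence

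$$\alpha_k\ge\frac{\min\{1/3,\,1/\beta\}}{1+\bar\varepsilon}.$$

Each iteration thus lowers $\phi$ by at least a fixed positive amount. The bound on $g_k$ follows from (11), and then $\varepsilon_k\to0$. ∎

The next lemma shows that the outer loop is finite. The upper estimate for $\tau$ in its proof follows [4, Theorem 4.5].

**Lemma 5.2.** *Every Phase 1 ends. A Phase 2 with $\gamma\ge C\delta$ never ends.*

*Proof.* Conditions (15) say that $g_K^{1-4\delta}$ and $\kappa_K^4g_K$ are at most $\delta/(2\gamma)$. Since $\kappa^4g=O(g^{1-4\nu})$ and $\delta,\nu<1/4$, both quantities tend to zero along the iterates. So Phase 1 ends.

Now let $\gamma\ge C\delta$. We show that an iterate of Phase 2 with $g\le g_K$ and $\lambda\le1/\eta$ passes the tests (16), and that its successor satisfies the same two inequalities. Since iterate $K$ satisfies them, this suffices.

Put $\rho=\sigma g^{1-4\delta}\le1$ and $\xi=\sigma g^{\bar\delta}\ge\rho$. Then

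$$\varepsilon\le C\kappa^4g=C\lambda^4g^{1-4\delta}\le\frac{C\delta}{2\gamma}\,\rho\le\frac\rho2.$$

Lemma 4.1(a) gives (16b), and also

$$1-\xi-\varepsilon\le\tau\le\max\{1/3,\,1-\rho\}\,(1+\rho/2)\le1-\frac\rho2\le\frac1{1+\varepsilon}.$$

By Lemma 4.1(b), the step $\tau$ is accepted and increases neither $g$ nor $\lambda$. This gives (16a) and the two inequalities for the successor. Finally, $g(\tau)/g\le1-\tau+\varepsilon\le\xi+2\varepsilon\le2\xi$, which gives (16c). ∎

We can now prove [4, Theorem 5.4], together with convergence of the iterates and the exact asymptotic rate.

**Theorem 5.3.** *Let Assumptions 1–5 hold and let $q\in(n,n+1/4)$. From any strictly feasible starting point, the iterates of Algorithm G-PDPR converge to a solution, and the duality gap converges to zero with q-order $1+\bar\delta$. More precisely, the algorithm eventually remains in one Phase 2, and with the value $\sigma$ of that phase,*

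$$\lim_{k\to\infty}\frac{g_{k+1}}{g_k^{1+\bar\delta}}=\sigma.$$

*Proof.* By Lemma 5.2 some Phase 2 never ends, although its $\gamma$ may be smaller than $C\delta$. Consider indices $k$ in this phase so large that $(1+\varepsilon_k)^2\le\beta$.

If $\alpha_k=\tau_k$, then $\lambda_{k+1}\le1/\eta$ by (16a). Otherwise $\alpha_k\le\hat\alpha_k/\beta\le1/(1+\varepsilon_k)$, and $\lambda_{k+1}\le\lambda_k$ by Lemma 4.1. Hence $\{\lambda_k\}$ is bounded.

Put $\xi_k=\sigma g_k^{\bar\delta}$, so that $\xi_k\to0$. Since $\bar\delta<1-3\delta$,

$$\varepsilon_k=C\lambda_k^3g_k^{1-3\delta}=o(\xi_k).$$

By (14) and Lemma 4.1(a), $\tau_k=1-\xi_k+o(\xi_k)$. For large $k$ this is less than $1-\varepsilon_k\le1/(1+\varepsilon_k)$. Lemma 4.1(b) then shows that $\alpha_k=\tau_k$ and that $g_{k+1}/g_k=\xi_k+o(\xi_k)$. This is the stated limit.

By Lemma 3.1, (10) and (11), $\Delta x^k$ and $\Delta y^k$ are $O(g_k^{1-\nu})$, which is summable by Theorem 5.1. Since $\alpha_k\le2$ in the final phase, $x^k$ and $y^k$ converge, and hence so does $s^k$. The limit is feasible and has zero gap. ∎

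## 6 Conclusions and discussion

Theorem 2.4 clarifies the role of Assumption 5. The error bound $x-P(x)=O(x^Ts)$ implies that assumption by Taylor's theorem, as noted in [4, Lemma 2.5]. Under Assumptions 1–4 the two conditions are therefore equivalent, and by Lemma 2.3 either one makes the solution set a polytope.

Given the error bound, the convergence theory reduces to (13): a step of length at most $1/(1+\varepsilon)$ multiplies all the products $x_is_i$ by nearly the same factor. Our global convergence argument uses all five assumptions, as the main theorem permits. It does not replace the more general global convergence results of [3].
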